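# The Limits of Convex Loss Design in Classification of High-dimensional Linear Factor Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

For ridge-regularized classification of high-dimensional Gaussian mixtures, no convex loss outperforms a well-tuned square loss. Mai and Liao showed that Gaussian universality breaks down for linear factor mixtures and observed that other losses can then do better. They asked whether the square loss is optimal only for Gaussian mixtures, or only when universality holds.

We answer both forms of this question in the negative, and determine how far a convex loss can lower the error. Given the class means and covariances, we find the exact infimum of the error over all factor distributions and all convex losses. It is zero when there are at least as many samples as features, and is an explicit positive number otherwise. For a fixed non-Gaussian model with many features per sample, the square loss can be beaten when two explicit intervals overlap, and cannot be beaten when they are disjoint. One interval is computed from the informative factors and the other from the covariance spectrum. For one unimodal informative factor, we characterize the models on which the square loss is optimal at every sample ratio. Finally, we construct a log-concave model on which universality fails and only quadratic losses attain the best error.

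## 1 Introduction

When the sample size $n$ and the dimension $p$ grow proportionally, the error of empirical risk minimization (ERM) is governed by a few scalar equations. These equations make it possible to optimize over the loss function itself [2, 1, 15]. For the Gaussian mixture model (GMM), the outcome is that the square loss with a tuned ridge penalty is optimal at every sample ratio [7].

Mai and Liao [8] extended the equations to the linear factor mixture model (LFMM), in which a few possibly non-Gaussian factors carry the label. They showed that the least-squares classifier sees only two moments of these factors, while other losses see more. In one of their experiments, the logistic loss beats the square loss. The first open question of [8, Section 5.2] asks whether optimality of the square loss requires a GMM, or at least Gaussian universality of the performance. The second asks whether the optimal loss depends on $n/p$.

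One might expect that any non-Gaussianity can be exploited by a small perturbation of the square loss. We show that this is false, for two reasons. The useful perturbations may all violate convexity, and the contributions of different factors may cancel exactly.

**Our Contributions.**

1. Theorem 1 gives a lower bound on the error of every convex loss on every LFMM with given class means and covariances. The bound is sharp for every covariance spectrum and every sample ratio.

2. We give conditions under which the square loss is optimal on non-Gaussian data.
   - Theorem 2 is a sharp criterion for large $p/n$, with any fixed number of sub-Gaussian informative factors.
   - Theorem 3 is a necessary and sufficient condition for optimality at all ratios, with one unimodal informative factor.

   Together they give a model on which the square loss is optimal at some ratios and suboptimal at others.

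3. Theorem 4 gives a log-concave LFMM with $n=2p$ whose performance is not universal. On this model, the square loss with a finite positive penalty strictly beats every non-quadratic convex loss.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the lower bound, Section 5 the results on the square loss, and Section 6 concludes. All proofs are in the appendix.

**Notations.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mathbf 1$ for the all-ones vector. The variable $g\sim\mathcal N(0,1)$ is independent of all other variables. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for random variables.

## 2 Background on Optimal Losses in High Dimensions

**Optimal losses under Gaussian designs.** Bean et al. [2] found the optimal regression loss for log-concave noise. They optimized over the proximal map and then recovered the loss from it, a change of variables that we also use. Related results appear in [1, 15]. Optimality of the square loss under GMM is due to Mai and Liao [7], and was obtained independently for the isotropic unregularized case in [14]. The result of [7] extends to non-Gaussian mixtures under a non-sparsity condition on the mean, but there it follows from Gaussian universality. Our examples lie outside the universal regime.

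**ERM beyond Gaussian universality.** After [8], Yaakoubi et al. [19] and Zhang et al. [20] characterized ERM for more general non-Gaussian data and penalties. The latter also proved uniqueness of the solution of the self-consistent equations for Lipschitz losses. These works describe the error of a given loss. To our knowledge, neither they nor other works settle the question of [8] or give a sharp bound over all losses under LFMM.

**Convexity as an active constraint.** Convexity can prevent an estimator from attaining a Fisher information or Bayes bound. This is known for losses in fixed dimension [4] and for penalties in high dimension [3, 16]. Theorems 2 and 3 identify when convexity removes all of the gain over least squares.

**Extreme values of the ridge penalty.** The best penalty is infinite for an isotropic GMM [7, 9]. It can be zero or negative for anisotropic data, both in regression [6, 18] and in classification [10, 17]. The results of [6, 10, 17, 18] compare penalties for a given loss. Theorem 2 compares all convex losses, and its threshold depends on the whole cumulant generating function of the data.

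## 3 Problem Setup

From independent samples $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ and a penalty $\lambda>0$, we train

$$\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\ \frac1n\sum_{i=1}^n\ell(\mathbf x_i^\top\boldsymbol\beta,y_i)+\frac\lambda2\|\boldsymbol\beta\|^2. \tag{1}$$

The losses and the data model are those of [8].

**Assumption 1 (Loss function).** Each $\ell(\cdot,y)$ is nonnegative, convex and $C^1$, with a nonzero derivative at $0$. Outside a finite set, it has bounded second and third derivatives. We call such a loss *admissible*. The two classes may have different losses.

**Definition 1 (LFMM).** The label $y$ takes each value $\pm1$ with positive probability, and
$$\mathbf x=\sum_{k=1}^p(ys_k+e_k)\mathbf v_k .$$
The $e_k$ are independent of each other and of $y$. They are symmetric, with unit variance and bounded fourth moments. The first $q$ factors are *informative*, with $s_k>0$, and $s_k=0$ for $k>q$. The span of $\mathbf v_1,\dots,\mathbf v_q$ is orthogonal to that of the remaining $\mathbf v_k$.

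The class means are $\pm\boldsymbol\mu$ with $\boldsymbol\mu=\sum_k s_k\mathbf v_k$, and the class covariance is $\boldsymbol\Sigma=\sum_k\mathbf v_k\mathbf v_k^\top$. We set
$$\mathbf s=(s_k)_{k\le q},\quad \mathbf e=(e_k)_{k\le q},\quad \mathbf z=\mathbf s+\mathbf e,\quad \mathbf G=(\mathbf v_k^\top\mathbf v_l)_{k,l\le q},\quad \mathbf a=\mathbf G\mathbf s .$$
Thus $a_k=\mathbf v_k^\top\boldsymbol\mu$ and $\|\boldsymbol\mu\|^2=\mathbf a^\top\mathbf s$.

**Assumption 2 (High-dimensional regime).** As $n\to\infty$, we have $p/n\to\alpha\in(0,\infty)$. The class priors, $q$, $\mathbf s$, $\mathbf G$ and the law of $\mathbf e$ stay fixed. The eigenvalues of $\boldsymbol\Sigma$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\nu$. We write $\nu_j=\int x^j\,d\nu$.

**Self-consistent equations.** For $\boldsymbol\psi\in\mathbb R^q$ and $\sigma,\theta,\gamma\ge0$, $\kappa>0$, put $\ell_y(x)=\ell(yx,y)$ and
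$$R=\boldsymbol\psi^\top\mathbf z+\sigma g,\qquad F(\boldsymbol\psi,\sigma)=\Pr(R<0),\qquad H=\frac{\operatorname{prox}_{\kappa\ell_y}(R)-R}{\kappa}. \tag{2}$$
Here $\operatorname{prox}_{h}(x)=\arg\min_v\{h(v)+(v-x)^2/2\}$. Consider the system

$$\begin{gathered}\lambda\mathbf G^{-1}\boldsymbol\psi=\mathbb E[H\mathbf z],\qquad \theta\sigma=-\mathbb E[Hg],\qquad \gamma^2=\mathbb E[H^2],\\ \kappa=\alpha\int\frac{x\,d\nu}{\lambda+\theta x},\qquad \sigma^2=\alpha\gamma^2\int\frac{x^2\,d\nu}{(\lambda+\theta x)^2}.\end{gathered}\tag{3}$$

The following is the only result on high-dimensional asymptotics that we use.

**Fact ([8, Theorem 1 and Corollary 1]).** *For an admissible loss and $\lambda>0$, the test error of (1) is $F(\boldsymbol\psi_p,\sigma_p)+o(1)$. Here $(\boldsymbol\psi_p,\sigma_p)$ comes from a solution of (3) with $\alpha$ replaced by $p/n$ and $\nu$ by the spectral distribution of $\boldsymbol\Sigma$.*

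In the notation of [8], one has $\boldsymbol\psi=(\lambda\mathbf G^{-1}+\theta\mathbf I)^{-1}(\eta\mathbf s+\boldsymbol\omega)$ with $\eta=\mathbb E[yh_\kappa]$ and $\boldsymbol\omega=\mathbb E[h_\kappa\mathbf e]+\theta\boldsymbol\psi$. To obtain (3), eliminate $\eta$ and $\boldsymbol\omega$, multiply the symmetric noises by $y$, and integrate by parts in $g$.

Lemma 1 in the appendix shows that the test error converges. We call its limit $\mathrm{Err}(\ell,\lambda)$.

**Definition 2 (Optimality of the square loss).** With $\ell_{\rm sq}(\hat y,y)=(\hat y-y)^2/2$, let
$$\mathrm{Err}_{\rm cvx}=\inf_{\ell\text{ admissible},\ \lambda>0}\mathrm{Err}(\ell,\lambda),\qquad \mathrm{Err}_{\rm sq}=\inf_{\lambda>0}\mathrm{Err}(\ell_{\rm sq},\lambda).$$
The square loss is *optimal at $\alpha$* if these are equal, and *suboptimal* otherwise. The competing loss may depend on $\alpha$ and on all the fixed parameters of the model.

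## 4 A Sharp Lower Bound under LFMM

For $t>0$, define
$$D_j(t)=\alpha\int\Big(\frac{x}{x+t}\Big)^j d\nu(x).$$
If $\alpha>1$, let $t_0$ be the unique solution of $D_1(t_0)=1$.

**Theorem 1 (Smallest error for given means and covariances).** *Fix $\mathbf s,\mathbf G,\nu,\alpha$. The infimum of $\mathrm{Err}_{\rm cvx}$ over all laws of $e_1,\dots,e_q$ allowed by Definition 1 is*
$$\inf\mathrm{Err}_{\rm cvx}=\begin{cases}0,&\alpha\le1,\\[4pt] \Phi\Big(-\dfrac{\|\boldsymbol\mu\|^2}{t_0}\sqrt{\dfrac{1-D_2(t_0)}{D_2(t_0)}}\Big),&\alpha>1.\end{cases}$$

The infimum is approached by factors that are zero with high probability, together with a Huber-type loss.

**Remark 1 (Isotropic data).** For $\boldsymbol\Sigma=\mathbf I_p$ and $\alpha>1$, the bound is $\Phi(-\|\boldsymbol\mu\|^2/\sqrt{\alpha-1})$. The proof also gives $\mathrm{Err}_{\rm sq}\ge\Phi(-\|\boldsymbol\mu\|^2/\sqrt\alpha)$ for every $\alpha$ and every factor law. Freedom in the loss therefore changes the bound by replacing $p$ with $p-n$.

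When $n\ge p$, the gap can be as large as possible. For every $\delta>0$, taking $\|\boldsymbol\mu\|$ small gives an LFMM with $\mathrm{Err}_{\rm cvx}<\delta$ and $\mathrm{Err}_{\rm sq}>\frac12-\delta$. When $\alpha>1$, a sufficiently weak mean keeps every convex loss near chance level, whatever the factors.

## 5 Conditions and Implications of Square Loss Optimality

We now fix the factor laws and ask whether any gain is possible.

### 5.1 Optimality with Many Features per Sample

Let $W=\mathbf a^\top\mathbf e/\|\boldsymbol\mu\|$ be the within-class noise projected on the direction of the mean, and let $\Lambda(\tau)=\log\mathbb E e^{\tau W}$. Define
$$\Theta_-=\inf_{\tau>0}\frac{\Lambda'(\tau)}\tau,\qquad \Theta_+=\sup_{\tau>0}\frac{\Lambda'(\tau)}\tau,\qquad \Gamma_-=\frac{\nu_3}{\nu_2}-\frac{\nu_2}{\nu_1},\qquad \Gamma_+=\frac{\nu_3}{\nu_2}.$$
The interval $[\Theta_-,\Theta_+]$ contains the variance of $W$, and is a single point exactly when $W$ is Gaussian. It is bounded for sub-Gaussian $W$, since $\tau\Lambda'(\tau)\le\Lambda(2\tau)$. The interval $[\Gamma_-,\Gamma_+]$ depends only on the limiting spectrum.

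**Theorem 2 (Two-interval criterion).** *Let $e_1,\dots,e_q$ be sub-Gaussian and not all Gaussian, and let $a_k\neq0$ for all $k\le q$. There is an $\alpha_0$ such that the following hold for all $\alpha\ge\alpha_0$.*

1. *If $\Theta_+<\Gamma_-$, the square loss is optimal, and the optimum is approached as $\lambda\to0$.*
2. *If $\Theta_->\Gamma_+$, the square loss is optimal, and the optimum is approached as $\lambda\to\infty$.*
3. *If $\Theta_+>\Gamma_-$ and $\Theta_-<\Gamma_+$, the square loss is suboptimal.*

The condition $a_k\ne0$ holds for generic $\mathbf s$, and always holds when $\mathbf v_1,\dots,\mathbf v_q$ are orthogonal. The three cases cover everything except intervals that touch at an endpoint.

**Remark 2 (Uniform and Rademacher factors).** These are the non-Gaussian laws in the synthetic experiments of [8]. For $q=1$, both give $[\Theta_-,\Theta_+]=[0,\|\mathbf v_1\|^2]$. Take $\nu=\frac34\delta_1+\frac14\delta_9$, so that $[\Gamma_-,\Gamma_+]=[\frac{12}7,\frac{61}7]$. For large $\alpha$, some convex loss beats least squares if $\|\mathbf v_1\|^2>\frac{12}7$, and none does if $\|\mathbf v_1\|^2<\frac{12}7$.

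### 5.2 Optimality at Every Sample Ratio

**Theorem 3 (One informative factor).** *Let $q=1$, let $e_1$ be unimodal and non-Gaussian, and write $G=\|\mathbf v_1\|^2$. The following are equivalent.*

1. *The square loss is optimal at every $\alpha>0$.*
2. *The square loss is optimal along some sequence $\alpha\to0$.*
3. *As measures on $\mathbb R$,*
$$G\,\mathbb E[e_1\mathbb 1\{e_1>x\}]\,dx\ \ge\ \Gamma_+\Pr(e_1\in dx). \tag{4}$$

*When they hold, $\mathrm{Err}_{\rm cvx}=\Pr(s_1+e_1+\rho_0g<0)$ with $\rho_0=\sqrt{\alpha\nu_2}/(Gs_1)$. If $G\le\Gamma_+$, the square loss is suboptimal at every $\alpha<1$.*

When $e_1$ has a density, (4) says that its Stein kernel [13] is at least $\Gamma_+/G$ almost surely.

**Remark 3 (Laplace factor).** The Laplace law with unit variance has Stein kernel $\frac12+|x|/\sqrt2$. With $\nu=\delta_1$, the square loss is thus optimal at every ratio if and only if $\|\mathbf v_1\|^2\ge2$. The optimal error then differs from its Gaussian value outside a discrete set of ratios. Indeed, both are analytic in $\rho_0>0$, and their expansions at infinity differ at order $\rho_0^{-5}$.

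**Remark 4 (Dependence on the ratio).** Take the uniform model of Remark 2 with $\|\mathbf v_1\|^2=1$. The square loss is optimal for all large $\alpha$ and suboptimal for all $\alpha<1$. This bears on the second question of [8]: the optimality of a loss does depend on $n/p$.

### 5.3 Strict Optimality at a Finite Penalty

In Theorems 2 and 3, the square loss is optimal at an end of the ridge path, as it is for the isotropic GMM. Other losses can approach the same error there. The next example has a finite optimal penalty and no such ties.

**Theorem 4 (A non-universal model on which only quadratic losses are optimal).** *There is an LFMM with $q=2$, $\alpha=\frac12$, $\nu=\delta_1$ and log-concave non-Gaussian $e_1,e_2$, together with $\lambda^\circ\in(0,\infty)$, such that:*

1. *$\mathrm{Err}(\ell,\lambda)\ge\mathrm{Err}(\ell_{\rm sq},\lambda^\circ)$ for every admissible $\ell$ and every $\lambda>0$;*
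2. *the inequality is strict unless both $\ell(\cdot,1)$ and $\ell(\cdot,-1)$ are quadratic;*
3. *$\mathrm{Err}(\ell_{\rm sq},\lambda^\circ)$ differs from its value under the GMM with the same class means and covariances.*

## 6 Concluding Remarks

The breakdown of Gaussian universality and the suboptimality of the square loss are distinct phenomena. A change of loss can lower the error from nearly one half to nearly zero. It can also be of no use at any sample ratio, even for a Laplace factor.

Theorem 2 leaves open the case of touching intervals. We also have no general criterion for several informative factors at moderate $\alpha$, and Theorem 4 shows that such a criterion must account for cancellations between factors. Our lower bounds concern convex losses with a ridge penalty, and say nothing about other training rules.

## References

[1] M. Advani and S. Ganguli. Statistical mechanics of high-dimensional inference. arXiv:1601.04650.

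[2] D. Bean, P. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

[3] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[4] O. Feng, Y.-C. Kao, M. Xu and R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.

[5] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.

[6] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

[7] X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

[8] X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

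[9] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani and L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.

[10] S. Minsker, M. Ndaoud and Y. Shen. Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.

[11] A. Kagan, Yu. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[13] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

[14] H. Taheri, R. Pedarsani and C. Thrampoulidis. Optimality of least-squares for classification in Gaussian-mixture models. *ISIT*, 2020.

[15] H. Taheri, R. Pedarsani and C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.

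[16] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[17] A. Tsigler, L. Chamon, S. Frei and P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

[18] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

[19] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[20] T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## Appendix A: Proofs

### A.1 Main idea and key steps

We describe a loss by the function $w=1-\operatorname{prox}'$. Convexity means $0\le w\le1$, and quadratic losses have constant $w$. The proofs follow four steps.

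1. The error depends on $w$ only through $q+1$ averages $d,b_1,\dots,b_q$ and a nonnegative remainder $\varsigma$.
2. Any sufficiently regular solution of the reduced equations comes from an admissible loss. This gives a necessary condition for optimality of the square loss.
3. The constraint $0\le w\le1$ ties the $b_k$ to $d$ through a Stein kernel. This gives the lower bounds in Theorems 2 and 3.
4. In Theorem 4, the effects of $b_1$ and $b_2$ cancel, and the remainder $\varsigma$ penalizes every non-quadratic loss.

### A.2 Reduction of the self-consistent equations

**Lemma 1 (Uniqueness and convergence).** *For admissible $\ell$ and $\lambda>0$, system (3) has a solution. All solutions have the same $(\boldsymbol\psi,\sigma)$ and satisfy $\sigma,\theta>0$. The test error converges to $F(\boldsymbol\psi,\sigma)$.*

*Proof.* Put $P=R+\kappa H$, so that $H=-\ell_y'(P)$, and put $J(x)=\gamma x/(\lambda+\theta x)$. Then
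$$\alpha\!\int J^2d\nu=\sigma^2,\qquad \alpha\!\int J\,d\nu=\kappa\gamma,\qquad \lambda J/x=\gamma-\theta J .$$
Let $\Delta$ denote the difference between two solutions. Convexity of $\ell_y$, followed by Cauchy–Schwarz for $H$ and then for $J$, gives
$$\begin{aligned}0\ge\mathbb E[\Delta H\,\Delta P]&\ge\lambda\,\Delta\boldsymbol\psi^\top\mathbf G^{-1}\Delta\boldsymbol\psi-\Delta\sigma\,\Delta(\theta\sigma)+\Delta\gamma\,\Delta(\kappa\gamma)\\ &\ge\lambda\,\Delta\boldsymbol\psi^\top\mathbf G^{-1}\Delta\boldsymbol\psi+\lambda\alpha\int\frac{(\Delta J)^2}{x}\,d\nu .\end{aligned}$$
Hence $\boldsymbol\psi$, $J$ and $\sigma$ are unique. For a single solution, the same identities give
$$\lambda\boldsymbol\psi^\top\mathbf G^{-1}\boldsymbol\psi+\lambda\alpha\int\frac{J^2}x\,d\nu=\mathbb E[HP]\le\mathbb E|\ell_y'(0)P|. \tag{5}$$

We have $|P|\le|R|+\kappa|\ell_y'(0)|$ and $\kappa\le\alpha\nu_1/\lambda$. So (5) bounds $\boldsymbol\psi_p$ and $\sigma_p$ uniformly in $p$. The corresponding $\theta$ and $\gamma$ are bounded too, because $\theta\le\sup\ell_y''$ and $|H|\le|\ell_y'(R)|$. By dominated convergence, every limit point solves (3).

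If $\sigma=0$, then $\gamma$, $H$, $\boldsymbol\psi$ and $P$ all vanish, contradicting $\ell_y'(0)\ne0$. If $\theta=0$, the nonincreasing function $R\mapsto H$ is constant for each $y$. Then $\ell_y$ is affine and nonnegative, hence constant, which gives the same contradiction. The last claim follows from the Fact and the continuity of $F$ on $\{\sigma>0\}$. ∎

**Spectral functions.** Let $\bar d=\min(1,\alpha)$. For $d\in(0,\bar d)$, let $t=t(d)$ solve $D_1(t)=d$, and define
$$T(d)=tD_1,\qquad N(d)=\frac{D_1^2}{D_2},\qquad S(d)=\frac{T^2}{N-d^2}=\frac{t^2D_2}{1-D_2}.$$
Note that $N>d^2$, since $D_2<D_1<1$. Using the variable $1/t$, these functions extend smoothly across $d=0$, with $T(0)=\alpha\nu_1$ and $S(0)=\alpha\nu_2$. If $\alpha\ne1$, they also extend smoothly across $\bar d$, and $N(\bar d)>\bar d^2$.

From $tD_j'=-j(D_j-D_{j+1})$, we get
$$T'(d)=-\frac{tD_2}{D_1-D_2},\qquad \frac12(\log S)'(d)=-\frac{D_3-D_2^2}{D_2(1-D_2)(D_1-D_2)}. \tag{6}$$
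Since $D_2^2\le D_1D_3<D_3$, the function $S$ is strictly decreasing. Letting $t\to\infty$ gives
$$\tfrac12(\log S)'(0)=-\Gamma_+/T(0). \tag{7}$$

**Reduced equations.** Given a solution of (3), let $u(x,y)=\operatorname{prox}_{\kappa\ell_y}(x)-x$ and $w=-\partial_xu$. We have $0\le w\le1-\delta$ for some $\delta>0$, because $\ell_y''$ is bounded. Set $t=\lambda/\theta$ and $d=\theta\kappa=D_1(t)$. With $u$ and $w$ evaluated at $(R,y)$, system (3) becomes
$$\mathbb Ew=d\in(0,\bar d),\qquad \mathbb E[u\mathbf z]=T(d)\,\mathbf G^{-1}\boldsymbol\psi,\qquad \mathbb Eu^2=N(d)\,\sigma^2. \tag{8}$$

Let $e_k^*$ have the zero-bias law of $e_k$ [5]. Its density is $x\mapsto\mathbb E[e_k\mathbb 1\{e_k>x\}]$, and $\mathbb E[e_kh(e_k)]=\mathbb Eh'(e_k^*)$ for Lipschitz $h$. Let $R^{(k)}$ be $R$ with $e_k$ replaced by an independent $e_k^*$. Write $f$ and $f_k$ for the densities of $R$ and $R^{(k)}$, and set
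$$c=\mathbb Eu,\qquad b_k=\mathbb E\,w(R^{(k)},y)\in[0,1],\qquad \mathbf B=\operatorname{diag}(\mathbf b),\qquad m=\mathbf s^\top\boldsymbol\psi .$$
Then $\mathbb E[ue_k]=-b_k\psi_k$ and $\mathbb E[ug]=-d\sigma$.

Let $\varsigma\ge0$ be the squared $L^2$ distance from $u$ to the span of the orthonormal variables $1,g,e_1,\dots,e_q$. The last two equations of (8) are equivalent to
$$\boldsymbol\psi=c\,(T\mathbf G^{-1}+\mathbf B)^{-1}\mathbf s,\qquad (N-d^2)\sigma^2=c^2+\|\mathbf B\boldsymbol\psi\|^2+\varsigma. \tag{9}$$

If $c\le0$, then $m\le0$ and the error is at least $\frac12$. All our lower bounds are below $\frac12$, so we may assume $c>0$. For $r>0$, the rescaling $(\boldsymbol\psi,\sigma,u)\mapsto(r\boldsymbol\psi,r\sigma,ru(\cdot/r))$ preserves (8), $d$, $\mathbf b$ and the error. We normalize $c=1$ unless stated otherwise. Define
$$\begin{gathered}\boldsymbol\psi(d,\mathbf b)=(T\mathbf G^{-1}+\mathbf B)^{-1}\mathbf s,\qquad \sigma(d,\mathbf b)^2=\frac{1+\|\mathbf B\boldsymbol\psi(d,\mathbf b)\|^2}{N-d^2},\\ \mathcal E(d,\mathbf b)=F\big(\boldsymbol\psi(d,\mathbf b),\sigma(d,\mathbf b)\big).\end{gathered}$$
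We have shown that
$$\mathrm{Err}(\ell,\lambda)=F(\boldsymbol\psi(d,\mathbf b),\sigma),\qquad \sigma^2=\sigma(d,\mathbf b)^2+\frac{\varsigma}{N-d^2}. \tag{10}$$

For the square loss, $w\equiv d$, $\mathbf b=d\mathbf 1$, $\varsigma=0$ and $\theta=1-d$. Before normalization $c=d(1-m)$, which together with (9) forces $c>0$. The relation $\lambda=(1-d)t(d)$ is a decreasing bijection from $(0,\bar d)$ to $(0,\infty)$. Hence
$$\mathrm{Err}_{\rm sq}=\inf_{0<d<\bar d}\mathcal E(d,d\mathbf 1). \tag{11}$$
For $\alpha\neq1$, this is a minimum over $[0,\bar d]$.

**Lemma 2 (Recovering a loss).** *Let $u$ be a $C^2$ function of $x$ alone that has a zero, with $u''$ bounded and $0\le-u'\le1-\delta$. If (8) holds with $\sigma>0$, then $F(\boldsymbol\psi,\sigma)=\mathrm{Err}(\ell,t(d))$ for an admissible $\ell$.*

*Proof.* The map $x\mapsto x+u(x)$ is a diffeomorphism of $\mathbb R$. Define $\ell_0$ by $\ell_0'(x+u(x))=-u(x)/d$. Then $\ell_0''=w/(d(1-w))\ge0$ and $\ell_0'''=w'/(d(1-w)^3)$ are bounded. Since $\ell_0'$ has a zero, we can normalize $\min\ell_0=0$.

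Take $\ell(\hat y,y)=\ell_0(y\hat y)$ and $\lambda=t(d)$. Then (3) holds with $\theta=1$, $\kappa=d$ and $H=u/d$. By (5) and $\sigma>0$, we have $\ell_0'(0)\ne0$. Lemma 1 concludes the proof. ∎

**Lemma 3 (Necessary condition for optimality).** *Suppose the square loss is optimal at some $\alpha\neq1$, and let $d^*\in[0,\bar d]$ minimize $\mathcal E(d,d\mathbf 1)$. With all quantities evaluated at $(d^*,d^*\mathbf 1)$, define*
$$\Xi=(\partial_d\mathcal E)f+\sum_k(\partial_{b_k}\mathcal E)f_k .$$
*Then $\Xi\ge0$ if $d^*=0$, and $\Xi\le0$ if $d^*=1$. If $0<d^*<1$, then $\Xi/f$ is constant.*

*Proof.* Let $w$ be smooth with bounded derivative, with values in a compact subset of $(0,1)$, and with $\int wf<\bar d$. Put $w_\varepsilon=(1-\varepsilon)d^*+\varepsilon w$.

Let $(\boldsymbol\psi^*,\sigma^*)$ be the values at $(d^*,d^*\mathbf 1)$. For $(\boldsymbol\psi,\sigma)$ in a small closed ball around this point, define $u$ by $-u'=w_\varepsilon$ and $\mathbb Eu(R)=1$. Compute $d=\mathbb Ew_\varepsilon(R)$, $\mathbf b$ and $\varsigma$ from $u$. Uniformly on the ball,
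$$d\in(0,\bar d),\qquad d=d^*+O(\varepsilon),\qquad b_k=d^*+O(\varepsilon),\qquad \varsigma=O(\varepsilon^2).$$
Inserting these values in (10) gives a new pair $(\boldsymbol\psi,\sigma)$. This defines a continuous map whose image lies within $O(\varepsilon)$ of the center of the ball. For small $\varepsilon$, Brouwer's theorem gives a fixed point, which satisfies (8).

By Lemma 2, this fixed point comes from an admissible loss. By Taylor's formula, its error is
$$\mathrm{Err}_{\rm sq}+\varepsilon\int(w-d^*)\,\Xi+o(\varepsilon).$$
Optimality of the square loss therefore forces $\int(w-d^*)\Xi\ge0$.

Now take $h\in C_c^\infty$, small $\eta>0$, and let $\eta'\downarrow0$ in the following choices.

- If $d^*=0$, use $w=\eta h+\eta'$ with $h\ge0$. This gives $\int h\Xi\ge0$.
- If $d^*=1$, use $w=1-\eta h-\eta'$ with $h\ge0$. This gives $\int h\Xi\le0$.
- Otherwise, use $w=d^*\pm\eta(h-\int hf)-\eta'$. This gives $\int h\Xi=\int hf\int\Xi$. ∎

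### A.3 Proof of Theorem 1

**Lower bound.** Among intervals of a given length, the centered one has the largest Gaussian mass. Since $\boldsymbol\psi^\top\mathbf e$ is symmetric, for $m\ge0$ we get
$$F(\boldsymbol\psi,\sigma)=\tfrac12-\tfrac12\Pr(|\boldsymbol\psi^\top\mathbf e+\sigma g|<m)\ge\Phi(-m/\sigma). \tag{12}$$
Because $\mathbf B\succeq0$, equation (9) gives $m\le\|\boldsymbol\mu\|^2/T$ and $\sigma^2\ge1/(N-d^2)$. Hence
$$\mathrm{Err}(\ell,\lambda)\ge\Phi\big(-\|\boldsymbol\mu\|^2/\sqrt{S(d)}\big). \tag{13}$$
As $d\uparrow\bar d$, $S(d)$ decreases to $t_0^2D_2(t_0)/(1-D_2(t_0))$ if $\alpha>1$. If $\alpha\le1$, it decreases to $0$, because $t\to0$ and $(1-D_2)/t$ stays bounded away from zero. This proves the lower bound.

For the square loss with $\boldsymbol\Sigma=\mathbf I_p$, we have $T=\alpha-d$, $N=\alpha$ and $m=\|\boldsymbol\mu\|^2/\alpha$. So (12) also gives the bound in Remark 1.

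**Sharpness.** Fix $d^*\in(0,\bar d)$. Let each $e_k$, $k\le q$, equal $0$ with probability $1-\varepsilon$ and $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each. Take a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $M=\varepsilon^{-1/4}$, put
$$U(x)=d^*\int_0^xh(v/M)\,dv,\qquad u=1+\mathbb EU(R)-U,\qquad d=\mathbb EU'(R).$$

We have $|U|\le2M$, $M\,\mathbb E|e_k|\to0$ and $M^2\Pr(\mathbf e\ne0)\to0$. Hence, as $\varepsilon\to0$, uniformly on compact sets of $(\boldsymbol\psi,\sigma)$,
$$d\to d^*,\qquad \mathbb E[u\mathbf e]\to0,\qquad \mathbb Eu^2-d^2\sigma^2\to1 .$$
The continuous map
$$(\boldsymbol\psi,\sigma)\mapsto\Big(\frac{\mathbf G\,\mathbb E[u\mathbf z]}{T(d)},\ \sqrt{\frac{\mathbb Eu^2-d^2\sigma^2}{N(d)-d^2}}\Big)$$
therefore converges locally uniformly to the constant $\big(\mathbf a/T(d^*),(N(d^*)-d^{*2})^{-1/2}\big)$. By Brouwer's theorem, it has fixed points converging to this constant, and they satisfy (8).

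The function $u$ has a zero for small $\varepsilon$, because $U(\pm M)=\pm d^*M$ while $\mathbb EU(R)$ stays bounded. Lemma 2 now gives admissible losses whose errors tend to $\Phi(-\|\boldsymbol\mu\|^2/\sqrt{S(d^*)})$. Letting $d^*\uparrow\bar d$ completes the proof. ∎

### A.4 Proof of Theorem 2

We first bound a Stein kernel after strong Gaussian smoothing. The bound must be uniform in $x$, since a loss may depart from a quadratic only far in the tails.

**Lemma 4 (Uniform Stein kernel bound).** *Let $X$ be symmetric, with cumulant generating function $K$ satisfying $A_-\tau\le K'(\tau)\le A_+\tau$ for $\tau\ge0$, where $0\le A_-\le A_+\le C$. Let $f_\sigma$ be the density of $X+\sigma g$. Then for all $x\in\mathbb R$,*
$$A_--o(1)\le\frac{\mathbb E[X\mathbb 1\{X+\sigma g>x\}]}{f_\sigma(x)}\le A_++o(1).$$
*The $o(1)$ terms depend only on $C$ and $\sigma$, and vanish as $\sigma\to\infty$.*

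*Proof.* Put $\varepsilon=\sigma^{-2}$, $K_\varepsilon(\tau)=\log\mathbb Ee^{\tau X-\varepsilon X^2/2}$ and $M=K_\varepsilon'$. The function $M$ is odd and nondecreasing, and $M(\varepsilon x)=\mathbb E[X\mid X+\sigma g=x]$.

*Upper bound on $M$.* Tilt the law of $|X|$ by $\cosh(\tau X)$. For $\tau\ge0$, the function $X\tanh(\tau X)$ increases with $|X|$, while $e^{-\varepsilon X^2/2}$ decreases. Chebyshev's association inequality gives $M(\tau)\le K'(\tau)\le A_+\tau$.

*Lower bound on $M$.* For $0<\tau\le1$, use $1-e^{-\varepsilon X^2/2}\le\varepsilon X^2/2$ and $X\sinh(\tau X)/\tau\le X^2\cosh X$. Since $X$ is sub-Gaussian with a constant depending only on $C$, this gives $M(\tau)/\tau=K'(\tau)/\tau+O(\varepsilon)$.

For larger arguments, let $h=\sqrt\varepsilon\,g$. Differentiating the identity $e^{K(\tau)}=\mathbb Ee^{K_\varepsilon(\tau+h)}$ yields
$$K'(\tau)=\mathbb E\big[M(\tau+h)\,e^{K_\varepsilon(\tau+h)-K(\tau)}\big].$$
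Fix $\eta>0$ and let $C_\eta=C(1+1/\eta)$. The event $h\le\eta\tau$ contributes at most $M((1+\eta)\tau)$. On its complement, $M(\tau+h)\le C_\eta h$, and
$$K_\varepsilon(\tau+h)-K(\tau)\le K_\varepsilon(\tau+h)-K_\varepsilon(\tau)\le C_\eta h^2 .$$
So $K'(\tau)\le M((1+\eta)\tau)+O_\eta(\sqrt\varepsilon)$ for all $\tau\ge0$. For $\tau\ge1$, this gives $M(\tau)/\tau\ge A_-/(1+\eta)-O_\eta(\sqrt\varepsilon)$. Since $\eta$ is arbitrary, $M(\tau)\ge(A_--o(1))_+\,\tau$ for all $\tau\ge0$.

*Conclusion.* We have $-f_\sigma'(v)=\varepsilon(v-M(\varepsilon v))f_\sigma(v)$. For $v\ge0$, it follows that
$$(1-\varepsilon C)\,\varepsilon vf_\sigma(v)\le-f_\sigma'(v)\le\varepsilon vf_\sigma(v).$$
Insert these bounds and those on $M$ into
$$\mathbb E[X\mathbb 1\{X+\sigma g>x\}]=\int_x^\infty M(\varepsilon v)f_\sigma(v)\,dv .$$
This proves the claim for $x\ge0$. The ratio is even in $x$. ∎

In the rest of this section $\alpha\to\infty$, and estimates are uniform over $(d,\mathbf b)\in[0,1]^{q+1}$.

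**Step 1: the gradient of $\mathcal E$.** We have $t\ge t_0\ge(\alpha-1)\min\operatorname{supp}\nu$, so $D_j=\alpha\nu_jt^{-j}(1+O(1/\alpha))$. It follows that $T\sim\alpha\nu_1$ and $S\sim\alpha\nu_2$. By (6) and $1/t=d/T$,
$$T'=O(1),\qquad \frac12(\log S)'(d)=-\frac{\Gamma(d)+o(1)}{\alpha\nu_1},\qquad \Gamma(d):=\frac{\nu_3}{\nu_2}-d\,\frac{\nu_2}{\nu_1}.$$
Note that $\Gamma$ decreases from $\Gamma(0)=\Gamma_+$ to $\Gamma(1)=\Gamma_-$.

We now use the normalization $c=T$. Then $\mathcal E=F(\bar{\boldsymbol\psi},\bar\sigma)$, where
$$\bar{\boldsymbol\psi}=(\mathbf G^{-1}+\mathbf B/T)^{-1}\mathbf s=\mathbf a+O(1/\alpha),\qquad \bar\sigma^2=S\,\big(1+\|\mathbf B\bar{\boldsymbol\psi}\|^2/T^2\big).$$
With $\mathbf G_{\cdot k}$ the $k$th column of $\mathbf G$, differentiation gives
$$\begin{aligned}\partial_{b_k}\bar{\boldsymbol\psi}&=-a_k\mathbf G_{\cdot k}/T+O(\alpha^{-2}),&\partial_d\bar{\boldsymbol\psi}&=O(\alpha^{-2}),\\ \partial_{b_k}\log\bar\sigma&=O(\alpha^{-2}),&\partial_d\log\bar\sigma&=\tfrac12(\log S)'+O(\alpha^{-2}).\end{aligned}$$

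Since $F(\boldsymbol\psi,\sigma)=\mathbb E\Phi(-\boldsymbol\psi^\top\mathbf z/\sigma)$, dominated convergence shows that, as $\boldsymbol\psi\to\mathbf a$ and $\sigma\to\infty$,
$$\sigma\nabla_{\boldsymbol\psi}F\to-\varphi(0)\mathbf s,\qquad \sigma^2\partial_\sigma F\to\varphi(0)\|\boldsymbol\mu\|^2. \tag{14}$$
Put $\pi_k=a_k^2/\|\boldsymbol\mu\|^2>0$ and $C_\alpha=\varphi(0)\|\boldsymbol\mu\|^2/(\alpha\nu_1\sqrt{\alpha\nu_2})$. The chain rule yields
$$\partial_{b_k}\mathcal E=C_\alpha(\pi_k+o(1)),\qquad \partial_d\mathcal E=-C_\alpha(\Gamma(d)+o(1)). \tag{15}$$

By (14), $F(\bar{\boldsymbol\psi},\cdot)$ increases on $[\bar\sigma,\infty)$ for large $\alpha$. So (10) gives $\mathrm{Err}(\ell,\lambda)\ge\mathcal E(d,\mathbf b)$.

**Step 2: the constraint from convexity.** Take any admissible $\ell$ and $\lambda>0$, and let $X=\bar{\boldsymbol\psi}^\top\mathbf e$. The zero-bias identity gives
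$$\sum_k\bar\psi_k^2\,f_k(m+x)=\mathbb E[X\mathbb 1\{X+\sigma g>x\}].$$
Let $K_k$ be the cumulant generating function of $e_k$. That of $X$ has derivative $\sum_k|\bar\psi_k|K_k'(|\bar\psi_k|\tau)$, which increases with each $|\bar\psi_k|$. Since $\bar\psi_k/a_k\to1$, we can compare $X$ with $(1\pm o(1))\,\mathbf a^\top\mathbf e$. Lemma 4 thus applies with $A_\pm=(1\pm o(1))\|\boldsymbol\mu\|^2\Theta_\pm$ and $\sigma\ge\bar\sigma\to\infty$. We obtain
$$(\Theta_--o(1))f\le\sum_k\pi_kf_k\le(\Theta_++o(1))f .$$
Integrate the left inequality against $w\ge0$ and the right one against $1-w\ge0$, and average over $y$. Uniformly in $\ell$ and $\lambda$,
$$\sum_k\pi_kb_k\ge(\Theta_--o(1))\,d,\qquad \sum_k\pi_k(1-b_k)\le(\Theta_++o(1))(1-d). \tag{16}$$

**Step 3: disjoint intervals.** Integrate (15) along the segments joining $(d,\mathbf b)$ to $(1,\mathbf 1)$ and to $(0,\mathbf 0)$. By (16),
$$\begin{aligned}\mathcal E(d,\mathbf b)-\mathcal E(1,\mathbf 1)&\ge C_\alpha(1-d)\,(\Gamma_--\Theta_+-o(1)),\\ \mathcal E(d,\mathbf b)-\mathcal E(0,\mathbf 0)&\ge C_\alpha\,d\,(\Theta_--\Gamma_+-o(1)).\end{aligned}$$
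The values $\mathcal E(1,\mathbf 1)$ and $\mathcal E(0,\mathbf 0)$ are the limits of the square-loss error as $\lambda\to0$ and $\lambda\to\infty$. This proves parts 1 and 2.

**Step 4: overlapping intervals.** Assume the hypotheses of part 3, and suppose the square loss is optimal along a sequence $\alpha\to\infty$. Let $d^*$ be as in Lemma 3. Fix $\tau>0$, and put $\tau'=\tau/\|\boldsymbol\mu\|$ and $x=m+\bar\sigma^2\tau'$. Let $X^{(k)}$ be $X$ with $e_k$ replaced by $e_k^*$. By dominated convergence,
$$\frac{f_k(x)}{f(x)}=\frac{\mathbb E\exp\big(\tau'X^{(k)}-(X^{(k)})^2/2\bar\sigma^2\big)}{\mathbb E\exp\big(\tau'X-X^2/2\bar\sigma^2\big)}\longrightarrow\frac{\mathbb Ee^{\tau'a_ke_k^*}}{\mathbb Ee^{\tau'a_ke_k}}=\frac{K_k'(a_k\tau')}{a_k\tau'} .$$
The conclusions of Lemma 3 do not depend on the normalization, and (15) gives
$$\frac{\Xi(x)}{C_\alpha f(x)}=\frac{\Lambda'(\tau)}\tau-\Gamma(d^*)+o(1).$$
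Along a subsequence, one of the three cases of Lemma 3 always occurs.

- If $d^*=0$, we get $\Theta_-\ge\Gamma_+$.
- If $d^*=1$, we get $\Theta_+\le\Gamma_-$.
- If $0<d^*<1$, then $\Lambda'(\tau)/\tau$ is constant, so $W$ is Gaussian. By Cramér's decomposition theorem [12], $e_1,\dots,e_q$ are all Gaussian.

Each case contradicts the hypotheses. ∎

### A.5 Proof of Theorem 3

We drop the index of the informative factor from $s,e,z,\psi,b$. The error is $E_0(\sigma/\psi)$, where $E_0(\rho)=\Pr(z+\rho g<0)$.

We claim that $E_0'(\rho)=\rho^{-2}\mathbb E[z\varphi(z/\rho)]$ is positive. By Khinchine's theorem [12], $e$ is a mixture of uniform laws on intervals $[-L,L]$ with $L\ge0$. The claim is clear for $L=0$. For $L>0$, the derivative equals
$$\frac{\varphi((s-L)/\rho)-\varphi((s+L)/\rho)}{2L}>0 .$$
So (10) gives $\mathrm{Err}(\ell,\lambda)\ge\mathcal E(d,b)=E_0(\rho(d,b))$, where
$$\rho(d,b)^2=\frac{(T/G+b)^2/s^2+b^2}{N-d^2},\qquad \rho(0,0)=\rho_0 .$$

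**(3) implies (1).** Condition (4) says that $G\cdot\mathrm{Law}(e^*)\ge\Gamma_+\mathrm{Law}(e)$. Thus $Gf_1\ge\Gamma_+f$, and so $Gb\ge\Gamma_+d$ for every loss. Using $T=td$, we get
$$G^2s^2\rho(d,b)^2\ge\frac{d^2(t+\Gamma_+)^2}{N}=\alpha(t+\Gamma_+)^2\int\frac{x^2\,d\nu}{(t+x)^2}\ge\alpha\nu_2 .$$
The last step is Jensen's inequality for the probability measure $x^2d\nu/\nu_2$, whose mean is $\Gamma_+$. Hence every loss has error at least $E_0(\rho_0)$. The square loss approaches this value as $\lambda\to\infty$.

**(1) implies (2).** This is immediate.

**(2) implies (3).** Suppose the square loss is optimal at some $\alpha<1$, and apply Lemma 3. Note that $\partial_b\mathcal E>0$.

If $d^*>0$, then $f_1/f$ is constant, so $f_1=f$. Dividing characteristic functions by their Gaussian factor shows that $e^*$ and $e$ have the same law. By Stein's characterization [13], $e$ is then Gaussian, which is excluded.

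So $d^*=0$. At $(0,0)$ we have $\partial_b\log\rho=G/T(0)$ and, by (7), $\partial_d\log\rho=-\Gamma_+/T(0)$. The condition $\Xi\ge0$ therefore reads
$$G\cdot\mathrm{Law}(e^*+\rho_0g)\ge\Gamma_+\,\mathrm{Law}(e+\rho_0g). \tag{17}$$
As $\alpha\to0$ we have $\rho_0\to0$, and weak convergence gives (4).

Finally, comparing total masses in (17) gives $G\ge\Gamma_+$. Equality would again force $f_1=f$. Hence optimality at any $\alpha<1$ requires $G>\Gamma_+$. ∎

### A.6 Proof of Theorem 4

Let $\alpha=\frac12$ and $\nu=\delta_1$, so that $T=\alpha-d$ and $N=\alpha$. Take
$$\mathbf G=\operatorname{diag}(G_1,1),\qquad s_1=s_2=\sqrt{\frac{\alpha}{\zeta-1}},\qquad \zeta\in\Big[\frac{200}{129},\frac{117}{55}\Big].$$
Define $A_k=\psi_k^{-2}\,\partial_{b_k}\mathcal E$, evaluated on the diagonal $\mathbf b=d\mathbf 1$.

**Step 1: a Gaussian model with opposing sensitivities.** For Gaussian factors, $\mathcal E=\Phi(-m/\sqrt v)$ with $v=\|\boldsymbol\psi\|^2+\sigma^2$. Put $x=d/\alpha\in[0,1]$ and $r=x+(1-x)/G_1$. On the diagonal,
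$$\psi_1=\frac{s_1}{\alpha r},\qquad \psi_2=\frac{s_2}\alpha,\qquad (\alpha-d^2)v=1+\alpha\|\boldsymbol\psi\|^2 .$$
It follows that
$$\frac{m^2}{v}=\frac{\alpha(1-\alpha x^2)(1+r)^2}{(\zeta-1)(1+\zeta r^2)}\le\frac{\alpha(1+1/\zeta)}{\zeta-1}<\frac32. \tag{18}$$

Next, $\partial_{b_k}\psi_k=-\psi_k^2/s_k$. On the diagonal this gives
$$\partial_{b_k}m=-\psi_k^2,\qquad \tfrac12\partial_{b_k}v=\psi_k^2\,\frac{d-\alpha\psi_k/s_k}{\alpha-d^2}.$$
So $A_k$ equals $1+\alpha\|\boldsymbol\psi\|^2+m(d-\alpha\psi_k/s_k)$ times a positive factor that does not depend on $k$. After substitution, $30A_1+A_2$ has the sign of
$$31\Big(\zeta-\frac1r+\alpha x\Big(1+\frac1r\Big)\Big)+\frac1{r^2}-1. \tag{19}$$

First set $1/G_1=0$ in these formulas, so that $r=x$. The derivative of $m^2/v$ in $x$ is then a positive function times
$$1-\frac x2-x^2-\zeta x\Big(1+\frac{x^3}2\Big).$$
This polynomial has negative derivative on $[0,1]$ and changes sign there. Hence $m^2/v$ has a unique maximizer, which is interior and nondegenerate. At the two endpoints of the range of $\zeta$, we find:

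| $\zeta$ | maximizer $x$ | value of (19) |
|---|---|---|
| $117/55$ | $1/3$ | $8-31\cdot\frac{34}{165}>0$ |
| $200/129$ | $2/5$ | $\frac{21}4-31\cdot\frac{161}{645}<0$ |

The expression for $m^2/v$ in (18) is smooth in $(x,\zeta,1/G_1)$, including at $1/G_1=0$. So is (19), away from $r=0$. The unique nondegenerate interior maximum and the sign change therefore persist for a large finite $G_1$, which we now fix.

**Step 2: non-Gaussian factors.** Let $\xi_1$ be a sum of 30 independent uniform variables on $[-1,1]$, and let $\xi_2$ be one more. We will use the classical linearity of regression for such sums [11], which follows from exchangeability:
$$\mathbb E[\xi_1\mid\xi_1+\xi_2]=\tfrac{30}{31}(\xi_1+\xi_2). \tag{20}$$
For a parameter $d^\circ$, write $\boldsymbol\psi^\circ=\boldsymbol\psi(d^\circ,d^\circ\mathbf 1)$. For small $\eta>0$, set
$$e_k=\Big(1-\frac{\eta^2\operatorname{Var}\xi_k}{(\psi_k^\circ)^2}\Big)^{1/2}g_k+\frac{\eta\,\xi_k}{\psi_k^\circ},$$
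where the $g_k$ are independent standard normal variables. These factors are symmetric, standardized, log-concave and non-Gaussian.

Near the diagonal, $\mathcal E$ is smooth in $(d,\mathbf b,\zeta,d^\circ,\eta)$. At $\eta=0$, it is the function of Step 1 and does not depend on $d^\circ$. By the implicit function theorem, there is a continuous choice $d^\circ(\zeta,\eta)$, near the Gaussian minimizer, such that $d\mapsto\mathcal E(d,d\mathbf 1)$ is stationary at $d^\circ$. By the intermediate value theorem, for each small $\eta$ we can then choose $\zeta$ so that
$$30A_1+A_2=0\quad\text{at }d=d^\circ. \tag{21}$$

From now on, the $A_k$ are evaluated at $d^\circ$. The letters $c_0,C$ denote positive constants that may change from line to line, and that do not depend on small $\eta$, on $\ell$ or on $\lambda$.

Let $\lambda^\circ=(1-d^\circ)t(d^\circ)$ and $\mathcal E^\circ=\mathcal E(d^\circ,d^\circ\mathbf 1)=\mathrm{Err}(\ell_{\rm sq},\lambda^\circ)$. Since $\mathcal E$ is $C^2$-close to its Gaussian version,
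$$\mathcal E(d,d\mathbf 1)\ge\mathcal E^\circ+c_0(d-d^\circ)^2\qquad\text{for all }d\in[0,\alpha]. \tag{22}$$

**Step 3: reduction to a compact set.** For any admissible $\ell$ and $\lambda>0$, write
$$u(R,y)=1-d(R-m)+\chi(R,y).$$
Then $\mathbb E\chi=\mathbb E\,\partial_R\chi=0$. By Gaussian integration by parts, $\chi$ is orthogonal to $g,g_1,g_2$. Hence
$$\omega_k:=\mathbb E[\chi e_k]=(d-b_k)\psi_k=\frac{\eta}{\psi_k^\circ}\,\mathbb E[\chi\xi_k],\qquad \|\boldsymbol\omega\|\le C\eta\|\chi\|. \tag{23}$$
For small $\eta$, it follows that
$$\varsigma=\|\chi\|^2-\|\boldsymbol\omega\|^2\ge\tfrac12\|\chi\|^2,\qquad \boldsymbol\psi=(T\mathbf G^{-1}+d\,\mathbf I)^{-1}(\mathbf s+\boldsymbol\omega).$$
In particular, $m\le C(1+\eta\|\chi\|)$ and $\sigma\ge\|\chi\|$. Since $\mathcal E^\circ$ is bounded away from $\frac12$, (12) shows that the error exceeds $\mathcal E^\circ$ unless $\|\chi\|\le C$.

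So assume $\|\chi\|\le C$. For small $\eta$, the triple $(\psi_1,\psi_2,\sigma)$ lies in a fixed compact subset of $(0,\infty)^3$. On any such set, $\partial_\sigma F\ge c_0$ by comparison with the Gaussian case. With $\Delta=|d-d^\circ|+\|\chi\|$, we also have
$$\|\mathbf b-d\mathbf 1\|\le C\eta\|\chi\|,\qquad \|\boldsymbol\psi-\boldsymbol\psi^\circ\|\le C\Delta .$$
By (10), the error is at least $\mathcal E(d,\mathbf b)+c_0\|\chi\|^2$. Taylor's formula in $\mathbf b$, together with (22) and (23), now gives
$$\mathrm{Err}(\ell,\lambda)\ge\mathcal E^\circ+c_0\Delta^2-\eta\,\mathbb E[\chi Y]-C\eta\|\chi\|\Delta,\qquad Y=A_1\xi_1+A_2\xi_2. \tag{24}$$

**Step 4: cancellation.** By (20) and (21), $\mathbb E[Y\mid\xi_1+\xi_2]=0$. Write
$$R=m+Z+\eta(r_1\xi_1+r_2\xi_2),\qquad r_k=\psi_k/\psi_k^\circ=1+O(\Delta).$$
Here $Z\sim\mathcal N(0,v_0)$ is independent of $(\xi_1,\xi_2,y)$, and $v_0\ge\sigma^2\ge c_0$.

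Put $h=\eta(r_2-r_1)\xi_1$, so that $|h|\le C\Delta$. The variable $R+h$ depends on $(\xi_1,\xi_2)$ only through their sum. Shifting the Gaussian variable $Z$ therefore gives
$$0=\mathbb E[\chi(R+h,y)\,Y]=\mathbb E\big[\chi(R,y)\,Y\,e^{hZ/v_0-h^2/(2v_0)}\big].$$
Since $Y$ is bounded, Cauchy–Schwarz yields
$$|\mathbb E[\chi Y]|\le C\|\chi\|\big(\mathbb E[e^{h^2/v_0}-1]\big)^{1/2}\le C\|\chi\|\Delta .$$
For small $\eta$, (24) thus becomes
$$\mathrm{Err}(\ell,\lambda)\ge\mathcal E^\circ+c_0\Delta^2 .$$
This proves part 1. An error equal to $\mathcal E^\circ$ requires $\chi=0$. Since $R$ has a positive density, both proximal maps are then affine, and both losses are quadratic. This proves part 2.

**Step 5: failure of universality.** For the square loss at $\lambda^\circ$, the values of $m$ and $v$ are the same under the LFMM and under the matching GMM. Under the LFMM, $R$ is a Gaussian variable plus the independent variable $\eta(\xi_1+\xi_2)$. Let $k_4\ne0$ be the fourth cumulant of $\xi_1+\xi_2$. Expanding the characteristic function of $R$ gives
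$$\mathcal E^\circ-\Phi(-m/\sqrt v)=\frac{\eta^4k_4}{24v^2}\,\Phi^{(4)}(-m/\sqrt v)+O(\eta^6).$$
Now $\Phi^{(4)}(x)=(3x-x^3)\varphi(x)$, and (18) gives $c_0\le m^2/v<\frac32$. So the difference is nonzero for small $\eta>0$, which proves part 3. ∎
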